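# Approximation Threshold of Joint Caching and Computing in Wireless Multicast Systems with Aligned Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mobile edge computing (MEC) model of Sun, Chen, Tao and Liu, each device decides in advance which task data to cache and which tasks to compute, and a server multicasts whatever is missing. We study how close a polynomial-time algorithm can come to the minimum average bandwidth. The answer depends on the output-to-input size ratio $\alpha$ and on the load $\lambda$, roughly the largest expected number of simultaneous requests for a task. We assume NP $\ne$ RP, task sizes given in unary, and aligned devices, meaning that a worse channel never comes with a faster CPU. For fixed $\alpha$ and $\lambda\to\infty$, the best approximation ratio is $(\kappa+o(1))\ln\lambda$, where $\kappa=(1+\max\{\alpha,1\})/2$. For $\alpha\le1$ and equal task sizes, we find the best ratio exactly at every load. For fixed $\lambda$ and $\alpha\to\infty$, the best ratio tends to the one obtained by ignoring multicast. A single formula covers these three cases and is within a factor of 4 of the best ratio for all $\alpha$ and $\lambda$. In particular, the case $\alpha\le1$, previously stated to be solvable in polynomial time, is NP-hard.

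## I. Introduction

### A. Motivation

A mobile device can obtain the result of a task, such as a rendered virtual reality frame, in four ways. It can store the output, store the input and compute, download the input and compute, or download the output. Devices that download the same data at the same time share one transmission, so their decisions are coupled.

Sun, Chen, Tao and Liu [1] formulate the resulting bandwidth minimization problem and derive closed-form gains for symmetric systems. For general systems with $\alpha>1$, they compute a stationary point. For $\alpha\le1$, they state that submodular minimization solves a sampled version of the problem optimally. This leaves open what any efficient method can guarantee when devices have different interests. We address this question with new algorithms and matching lower bounds.

### B. Contribution

Define
$$\varphi(t)=1-e^{-t},\qquad \operatorname{Ein}(t)=\int_0^t\frac{\varphi(u)}u\,du,\qquad \Lambda=\frac{\lambda}{\varphi(\lambda)},$$
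$$\kappa=\frac{1+\max\{\alpha,1\}}2,\qquad \rho(\alpha,\lambda)=\frac{\kappa\operatorname{Ein}(\lambda/\kappa)}{\varphi(\lambda)}.$$
Assuming NP $\ne$ RP, unary task sizes and aligned devices, we answer three questions.

1) **How well can the policy be optimized when outputs are no larger than inputs?**

With equal task sizes, the best ratio is exactly $\operatorname{Ein}(\lambda)/\varphi(\lambda)$. It is about $1.26$ at $\lambda=1$ and $2.88$ at $\lambda=10$. Optimizing each device separately guarantees $\Lambda$, which is about $1.58$ and $10$ at these loads.

2) **How much harder does local computing make the problem?**

For fixed $\alpha>1$ and $\lambda\to\infty$, the best ratio is $(\frac{1+\alpha}2+o(1))\ln\lambda$. For all $\alpha$ and $\lambda$, it lies between $\rho(\alpha,\lambda)/2$ and $4\rho(\alpha,\lambda)$. Our algorithms never exceed a cache or energy budget.

3) **When is coordination among devices computationally out of reach?**

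For fixed $\lambda$ and $\alpha\to\infty$, the best ratio tends to $\Lambda$. In this limit, no efficient algorithm has a better worst-case guarantee than separate optimization.

### C. Related Works

*Multicast with caching and computing.* Li, Chen and Tao [2] extend the model of [1] to coded caching and also compute stationary points. Poularakis et al. [3] give hardness results and rounding algorithms for multicast-aware caching in small cells. Their model allows correlated requests and has no computing. We know of no earlier approximation ratio for the problem in [1] with $\alpha>1$.

*Stochastic covering.* The closest algorithmic result is due to Adamczyk et al. [4]. They approximate universal stochastic set cover and multicover within a factor logarithmic in the number of elements, which here is the number of devices. Our bounds depend on the load instead. Our local search adapts that of Gupta, Lee and Li [5], using the potential of Hart and Mas-Colell [6]. Our rounding builds on knapsack-cover inequalities [7], rounding with alteration [8], and threshold rounding of Lovász extensions [9]. Its new ingredient is an inequality that couples input and output downloads.

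*Hardness of covering.* Our reduction uses partition systems as in Feige [10]. The use of the whole coverage curve follows [11], [12]. We add a gadget that makes the cache and energy budgets enforce an equality, and a hierarchy of task sizes that produces the constant $\kappa$.

Section II gives the model and Section III defines the threshold. Section IV presents the algorithms, Section V the lower bounds, and Section VI the conclusions. Longer proofs are in the appendices.

## II. System Model

We use the model of [1], with $K$ devices and $F$ tasks.

### A. Task and Request Models

Task $f$ has input size $I_f$, output size $O_f=\alpha I_f$, and needs $w_f>0$ cycles per unit of input. We write $I(S)=\sum_{f\in S}I_f$. In each slot, device $k$ requests one task, independently of the other devices. It requests $f$ with probability $P_{k,f}$.

An instance has *load at most $\lambda$* if
$$\sum_k\ln\frac1{1-P_{k,f}}\le\lambda\quad\text{for all }f.$$
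Equivalently, each task is requested in a slot with probability at most $\varphi(\lambda)$. The condition implies $\sum_kP_{k,f}\le\lambda$.

### B. Service Mechanism

Device $k$ has cache size $C_k$, average energy budget $\bar E_k$ and CPU frequency $\omega_k$. The deadline $\tau$ exceeds every $I_fw_f/\omega_k$. An *assignment* for the device selects one route of Table I for each task, and $x^k_{f,j}=1$ means that task $f$ uses Route $j$. An assignment is feasible if it respects both budgets. A *policy* $\mathbf x$ consists of a feasible assignment for each device.

**Table I.** Costs of the routes, where $\mu$ is a hardware constant.

| Route | Cache | Energy | Rate $R^k_{f,j}$ |
|---|---|---|---|
| 1: cache output | $O_f$ | 0 | 0 |
| 2: cache input | $I_f$ | $P_{k,f}\mu\omega_k^2I_fw_f$ | 0 |
| 3: download input | 0 | $P_{k,f}\mu\omega_k^2I_fw_f$ | $I_f/(\tau-I_fw_f/\omega_k)$ |
| 4: download output | 0 | 0 | $O_f/\tau$ |

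### C. Multicast Transmission Model

Let $g_k$ be the reciprocal spectral efficiency of device $k$. Let $G_{f,j}$ be the random set of devices that request $f$ and use Route $j$ for it. The average bandwidth is
$$B(\mathbf x)=\sum_f\sum_{j=3,4}\mathbb E\Big[\max_{k\in G_{f,j}}g_k\cdot\max_{k\in G_{f,j}}R^k_{f,j}\Big],$$
where an empty maximum is zero.

The devices are *aligned* if no pair has both $g_k>g_l$ and $\omega_k>\omega_l$. This holds when all channels are equal. It also holds when all CPU frequencies are equal, as in the experiments of [1].

## III. Problem Formulation and Analysis

**Problem 1.** Find a policy attaining $B^*=\min_{\mathbf x}B(\mathbf x)$.

All data, including $\alpha$, are rational. Task sizes are integers written in unary, for example numbers of packets. The *threshold* $\rho^*(\alpha,\lambda)$ is the infimum of the factors $\gamma$ for which a randomized polynomial-time algorithm returns a policy with $\mathbb EB(\mathbf x)\le\gamma B^*$ on every aligned instance with size ratio $\alpha$ and load at most $\lambda$.

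Some restriction on sizes is needed when $\alpha>1$. Consider one device with equally likely tasks, equal $w_f$, total input size $2A$, cache size $(1+\alpha)A$, and energy for inputs of total size $A$. Then $B^*=0$ exactly when some inputs sum to $A$. With binary sizes, no finite ratio is therefore possible.

### A. Structural Properties

**Lemma 1.** If $\alpha\le1$, any policy can be converted into one that uses only Routes 1 and 4, without increasing its bandwidth.

*Proof.* Change every Route 2 to Route 1 and every Route 3 to Route 4. No resource use grows. We have $R^k_{f,3}\ge O_f/\tau$, and the largest $g_k$ in a union of two groups is at most the sum of the two maxima. ∎

An instance with $\alpha\le1$ is thus equivalent to one with $\alpha=1$, the same output sizes and equal CPU frequencies.

For aligned devices, one device attains both maxima in each term of $B$. With $\gamma^k_{f,j}=g_kR^k_{f,j}$, we obtain $B(\mathbf x)=\sum_{f}\sum_{j=3,4}c_{f,j}(\{k:x^k_{f,j}=1\})$, where
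$$c_{f,j}(S)=\int_0^\infty\Big[1-\prod_{k\in S:\ \gamma^k_{f,j}>u}(1-P_{k,f})\Big]du.\tag{1}$$
Each $c_{f,j}$ is monotone, submodular and zero on the empty set. Since $R^k_{f,3}\ge I_f/\tau$, we also have $c_{f,4}\le\alpha c_{f,3}$.

### B. Separate Optimization

The unicast bandwidth is $B_{\rm uni}=\sum_kB^k_{\rm uni}$, where $B^k_{\rm uni}(\mathbf x)=\sum_{f,j}P_{k,f}\gamma^k_{f,j}x^k_{f,j}$.

**Lemma 2.** For aligned devices and load at most $\lambda$, every policy satisfies $B\le B_{\rm uni}\le\Lambda B$.

*Proof.* Let $L\le\lambda$ be the sum of the probabilities in the integrand of (1). The integrand lies between $\varphi(L)\ge L/\Lambda$ and $L$. Integrating $L$ gives the unicast cost. ∎

A linear cost with polynomially bounded nonnegative integer coefficients can be minimized exactly over the feasible assignments of one device. A dynamic program scans the tasks and stores the least energy for each pair of cache use and cost. For general nonnegative coefficients, guess the largest one used and round up to multiples of $\varepsilon/F$ times that value. This loses a factor of at most $1+\varepsilon$.

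We can therefore compute a policy $\tilde{\mathbf x}$ that minimizes $B_{\rm uni}$ within $1+\varepsilon$. By Lemma 2,
$$B^*\le B(\tilde{\mathbf x})\le B_{\rm uni}(\tilde{\mathbf x})\le(1+\varepsilon)\Lambda B^*.\tag{2}$$

## IV. Policy Design

### A. Policy Design for $\alpha\le1$ and Equal Sizes

**Theorem 1.** Suppose that $\alpha\le1$, all tasks have the same size, and the load is at most $\lambda$. For every $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds a policy with
$$B(\mathbf x)\le\frac{\operatorname{Ein}(\lambda)}{(1-\varepsilon)\varphi(\lambda)}B^*.$$

The algorithm repeatedly selects a task and a group of devices that evict it together. Unconstrained submodular minimization finds the group. Appendix A gives the details.

### B. Policy Design for Arbitrary $\alpha$ and Sizes

By Lemma 1, we may assume $\alpha\ge1$. The algorithm offers each device a random set of input downloads and a random set of output downloads. A device that cannot complete its offers to a feasible assignment falls back on $\tilde{\mathbf x}$.

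*1) Valid inequalities.* Fix a device and omit its index. For a task set $H$, define
$$\operatorname{res}(x)=\sum_{f\notin H}I_f(x_{f,3}+\alpha x_{f,4}).$$
This is the extra cache needed to store the data downloaded outside $H$. Let $D$ be its minimum over feasible assignments. For $f\notin H$, let $D_f$ be the minimum of $\operatorname{res}(x)-I_f$ over feasible assignments with $x_{f,3}=1$, or $\infty$ if there is none. The dynamic program computes these values and assignments attaining them.

**Lemma 3.** For $0<t\le D/2$, every feasible assignment satisfies
$$\sum_{f\notin H}\min\Big\{\frac{I_f}t,1\Big\}\big(x_{f,3}+(1+\alpha)x_{f,4}\big)+\sum_{f\notin H:\ D_f<t}x_{f,3}\ \ge2.\tag{3}$$

*Proof.* If all tasks downloaded outside $H$ have $I_f\le t$, the first sum is at least $\operatorname{res}(x)/t\ge2$. Otherwise, take such a task with $I_f>t$. It contributes at least 2 if it uses Route 4, or if it uses Route 3 and $D_f<t$. In the remaining case it contributes 1, and the other tasks account for at least $D_f\ge t$ of $\operatorname{res}(x)$. They contribute at least 1, since either one of them has size above $t$ or none of their coefficients is truncated. ∎

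**Lemma 4.** Let $T_3$ and $T_4\supseteq H$ be task sets. Suppose that

(i) $I(T_4\setminus H)\ge D$, or

(ii) $I(T_4\setminus(H\cup\{f\}))\ge D_f$ for some $f\in T_3\setminus H$.

Then we can efficiently find a feasible assignment that uses Route 3 only in $T_3$ and Route 4 only in $T_4$.

*Proof.* Start from an assignment $x$ attaining $D$ or $D_f$, respectively. In case (ii), leave $f$ unchanged throughout. Move the tasks in $T_4$ to Route 4. Outside $T_4$, change Route 3 to Route 2 and Route 4 to Route 1. The energy does not grow, and tasks in $H$ need no extra cache.

The cache use of any other task $e$ grows by at most
$$I_e(x_{e,3}+\alpha x_{e,4})-I_e\mathbf 1(e\in T_4).$$
By hypothesis, these amounts have a nonpositive sum. ∎

*2) Convex relaxation.* For $v\in\mathbb R_{\ge0}^K$, let $\hat c(v)=\int_0^\infty c(\{k:v_k\ge\theta\})\,d\theta$. For submodular $c$, this Lovász extension is convex, positively homogeneous and piecewise linear, with efficiently computable subgradients [13].

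For variables $y^k_{f,j}\in[0,1]$ with $j\in\{3,4\}$, and a rational parameter $b\ge1$, put
$$\hat B(\mathbf y)=\sum_{f,j}\hat c_{f,j}(y_{f,j}),\qquad z^k_f=y^k_{f,3}+(1+\alpha)y^k_{f,4},\qquad H_k=\{f:bz^k_f\ge1\}.$$
Call $\mathbf y$ *admissible* if each $y^k$ satisfies (3) for $H=H_k$ and for every positive $t$ in $\{D/2\}\cup\{D_f:D_f<D/2\}$. This can be tested in polynomial time.

As in [7], we can find an admissible $\mathbf y$ with $\hat B(\mathbf y)\le(1+\varepsilon)B^*$. For a trial value $B_0$, run the ellipsoid method [14] on the polytope defined by $\hat B\le B_0$ and these inequalities for all devices and all sets $H$. Stop at any admissible point with $\hat B\le B_0$. Every other point yields a violated inequality. If the method reports emptiness, then $B_0<B^*$ by Lemma 3. It suffices to try a geometric sequence of values in the range given by (2).

*3) Rounding.* Draw independent uniform numbers $\theta_{f,3},\theta_{f,4}\in(0,1]$, shared by all devices, and set
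$$T_3^k=\{f:by^k_{f,3}\ge\theta_{f,3}\},\qquad T_4^k=\{f:bz^k_f\ge\theta_{f,4}\}.$$
Device $k$ applies Lemma 4 with $H=H_k$ if (i) or (ii) holds. Otherwise it *fails* and takes its assignment from $\tilde{\mathbf x}$.

**Theorem 2.** For aligned devices, unary sizes and load at most $\lambda$, this algorithm runs in polynomial time. For every $\xi\in(0,1)$, its output satisfies
$$\mathbb EB(\mathbf x)\le(1+\varepsilon)\Big(2\kappa b+\Lambda\xi^{-3}e^{-(1-\xi)(2b-1)}\Big)B^*.$$

Appendix B proves the bound.

## V. Approximation Threshold Analysis

### A. Lower Bounds

**Theorem 3.** Consider instances with load at most $\lambda$, bounded task sizes, and identical channels, CPU frequencies and energy budgets. It is NP-hard to approximate $B^*$ within any constant factor smaller than

1. $\operatorname{Ein}(\lambda)/\varphi(\lambda)$, for every $\alpha$, even with equal task sizes;
2. $\dfrac{\alpha}{r\varphi(\lambda)}\operatorname{Ein}\Big(\dfrac{(r-1)\lambda}\alpha\Big)$, for $\alpha>1$ and every integer $2\le r\le\alpha+1$;
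3. $(\kappa-o(1))\ln\lambda$, for fixed $\alpha>1$, where $o(1)\to0$ as $\lambda\to\infty$.

Appendix C constructs the instances, and Appendix D proves the three gaps.

**Remark 1 (The sampled problem).** Part 1 also applies to Problem 4 of [1], which averages over a given list of request vectors. In our instances, each device is uniform over $d$ tasks and each task can be requested by at most $s$ devices, with $d$ and $s$ constant. Split the devices greedily into $ds$ classes so that devices sharing a task are in different classes. For each $e\in[d]^{ds}$, form a sample in which every device of class $i$ requests its own $e_i$-th task. The requests for any one task are then independent, so the sample average equals $B(\mathbf x)$ for every policy.

The polynomial-time claim in [1] for $\alpha\le1$ thus cannot hold unless P $=$ NP. The algorithm invoked there [15] does not handle the cache constraints.

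### B. The Threshold

**Theorem 4.** Assume NP $\ne$ RP. For aligned devices and unary sizes:

1. For all $\alpha$ and $\lambda$, we have $\rho(\alpha,\lambda)/2\le\rho^*(\alpha,\lambda)\le\min\{\Lambda,4\rho(\alpha,\lambda)\}$.
2. For fixed $\alpha$, we have $\rho^*(\alpha,\lambda)=(\kappa+o(1))\ln\lambda$ as $\lambda\to\infty$.
3. For fixed $\lambda$, we have $\rho^*(\alpha,\lambda)\to\Lambda$ as $\alpha\to\infty$.
4. For $\alpha\le1$ and every $\lambda$, the threshold on instances with equal task sizes is exactly $\rho(\alpha,\lambda)$.

In the limits of parts 2 and 3, $\rho^*/\rho\to1$.

*Proof.* By Markov's inequality, a randomized algorithm that beats a gap of Theorem 3 would give NP $=$ RP. Part 4 then follows from Theorems 1 and 3.

For part 1, the lower bound for $\alpha\le1$ is Theorem 3(1). For $\alpha>1$, take $r=2$ in Theorem 3(2). Concavity of $\operatorname{Ein}$ gives $\alpha\operatorname{Ein}(\lambda/\alpha)\ge\kappa\operatorname{Ein}(\lambda/\kappa)$.

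The bound $\rho^*\le\Lambda$ is (2). Put $L=\Lambda/\kappa$. Concavity gives $\rho\ge\kappa\operatorname{Ein}(L)$, and we use the standard bound $\operatorname{Ein}(L)\ge\ln L+0.577$. If $L\le6$, then $L/\operatorname{Ein}(L)\le6/\operatorname{Ein}(6)<4$, so $\Lambda\le4\rho$. If $L>6$, take $\xi=1/2$ and let $2b-1$ approach $2\ln(4L)$ in Theorem 2. Then
$$\rho^*\le\kappa(2\ln L+5.78)\le4\kappa\operatorname{Ein}(L)\le 4\rho.$$

For part 2, let $2b-1$ approach $\ln L+3\ln\ln L$ and take $\xi=3/(2b-1)$. This gives $\rho^*\le\kappa(\ln L+3\ln\ln L+O(1))$. Theorem 3(1) and 3(3) give the lower bound.

For part 3, the bound in Theorem 3(2) tends to $(1-1/r)\Lambda$ for each fixed $r$. ∎

**Remark 2 (Unaligned devices).** For $\alpha\le1$, Lemma 1 makes alignment unnecessary. For fixed $\alpha>1$, ratio $(\alpha+o(1))\ln\lambda$ is achievable without it. Replace each $R^k_{f,3}$ by $I_f/\tau$. This does not raise the optimum and restores (1). Run the algorithm, and then change every Route 3 to Route 4. In Appendix B, the offers now cost at most $2\alpha b\hat B(\mathbf y)$, and the fallback cost grows by a factor of at most $\alpha$. Choose $b$ and $\xi$ as in part 2. The leading constant for unaligned devices therefore lies between $(1+\alpha)/2$ and $\alpha$.

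## VI. Conclusion

We have bounded how far efficient algorithms for the bandwidth problem of [1] can be improved. For aligned devices and unary sizes, and unless NP $=$ RP, the best ratio

- equals $\operatorname{Ein}(\lambda)/\varphi(\lambda)$ when $\alpha\le1$ and task sizes are equal;
- is asymptotic to $\kappa\ln\lambda$ for fixed $\alpha$ and large load;
- tends to the ratio $\Lambda$ of separate optimization for fixed load and large $\alpha$.

The exact threshold for general sizes at finite $\alpha$ and $\lambda$ remains open, as does the leading constant for unaligned devices with $\alpha>1$.

## Appendix A: Proof of Theorem 1

Use only Routes 1 and 4, write $c_f=c_{f,4}$, and let $\rho=\operatorname{Ein}(\lambda)/\varphi(\lambda)$. Let $c_f^t$ be (1) with all probabilities multiplied by $t$, and define
$$\Psi_f(S)=\int_0^1c_f^t(S)\,\frac{dt}t.$$
This function is monotone, submodular and zero on the empty set. It is efficiently computable because the integrand is a polynomial in $t$. We claim that
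$$\sum_{k\in S}\big[\Psi_f(S)-\Psi_f(S\setminus\{k\})\big]=c_f(S),\qquad c_f\le\Psi_f\le\rho c_f.\tag{4}$$

It suffices to check this for each $u$ in (1). The identity follows from
$$\sum_kP_k\prod_{l\ne k}(1-tP_l)=\frac d{dt}\Big[1-\prod_k(1-tP_k)\Big].$$
The identity and submodularity give $c_f\le\Psi_f$. For the last bound, put $L=-\sum_k\ln(1-P_k)\le\lambda$. The contribution to $c_f$ is $\varphi(L)$. Since $1-tP\ge(1-P)^t$, the contribution to $\Psi_f$ is at most $\operatorname{Ein}(L)$. Finally, $\operatorname{Ein}/\varphi$ is increasing, because both functions vanish at zero and the ratio of their derivatives, $(e^L-1)/L$, is increasing. This proves (4).

Discard devices that can cache everything, and keep all other caches full. Let $U_k$ be the set of tasks not cached at device $k$, and let $S_f=\{k:f\in U_k\}$. Put $\Psi(\mathbf x)=\sum_f\Psi_f(S_f)$. For $f\in U_k$, define
$$\sigma_{k,f}=\Psi_f(S_f)-\Psi_f(S_f\setminus\{k\}),\qquad\bar\sigma_k=\max_{f\in U_k}\sigma_{k,f}.$$
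By (4), the shares $\sigma_{k,f}$ sum to $B(\mathbf x)$.

A move consists of a task $f$ and a device set $T$ disjoint from $S_f$. Each $k\in T$ evicts $f$ and caches a task attaining $\bar\sigma_k$. By submodularity, $\Psi$ changes by at most
$$\Delta_f(T)=\Psi_f(S_f\cup T)-\Psi_f(S_f)-\sum_{k\in T}\bar\sigma_k.$$
The function $\Delta_f$ is submodular, so it can be minimized in polynomial time [15]. Make a move whenever $\Delta_f(T)<-\varepsilon B(\mathbf x)/F$.

Each move multiplies $\Psi$ by at most $1-\varepsilon/(\rho F)$. A positive value of $\Psi$ is at least the smallest positive $P_{k,f}\gamma^k_{f,4}$. The search thus stops after polynomially many moves.

Compare the final policy with an optimal one, marked by stars, so that $|U_k^*|=|U_k|$. Submodularity gives
$$\Psi_f(S_f\cup S_f^*)-\Psi_f(S_f)\le\Psi_f(S_f^*)-\Psi_f(S_f\cap S_f^*)\le\Psi_f(S_f^*)-\sum_{k\in S_f\cap S_f^*}\sigma_{k,f}.$$
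Also, $|U_k^*\setminus U_k|\,\bar\sigma_k\ge\sum_{f\in U_k\setminus U_k^*}\sigma_{k,f}$. Summing gives
$$-\varepsilon B(\mathbf x)\le\sum_f\Delta_f(S_f^*\setminus S_f)\le\Psi(\mathbf x^*)-B(\mathbf x)\le\rho B^*-B(\mathbf x).\qquad∎$$

## Appendix B: Proof of Theorem 2

By monotonicity and subadditivity,
$$B(\mathbf x)\le\sum_{f,j}c_{f,j}(\{k:f\in T_j^k\})+\sum_{k\text{ fails}}B^k_{\rm uni}(\tilde{\mathbf x}).$$
Since $\hat c_{f,4}$ is subadditive and at most $\alpha\hat c_{f,3}$, the first sum has expectation at most
$$b\sum_f\big[\hat c_{f,3}(y_{f,3})+\hat c_{f,4}(z_f)\big]\le b(1+\alpha)\hat B(\mathbf y)=2\kappa b\hat B(\mathbf y).$$
By (2), it remains to show that each device fails with probability at most $\xi^{-3}e^{-(1-\xi)(2b-1)}$.

Fix a device, reveal its set $T_3$, and put
$$t=\min\Big\{\frac D2,\ \min_{f\in T_3\setminus H}D_f\Big\},\qquad Y=b\sum_{f\notin H:\ D_f<t}y_{f,3}.$$
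Order the tasks outside $H$ by increasing $D_f$. The tasks counted in $Y$ form a prefix that avoids $T_3$. If $Y\ge u$, then the shortest prefix with $\sum by_{f,3}\ge u$ avoids $T_3$. Hence $\Pr(Y\ge u)\le e^{-u}$, which implies
$$\mathbb Ee^{(1-\xi)Y}\le1/\xi.\tag{5}$$

If $t=0$, Lemma 4 applies. Assume $t>0$. When $t<D/2$, set aside one task $f^*\in T_3\setminus H$ with $D_{f^*}=t$. Let $S$ be the sum of $\min\{I_f/t,1\}$ over the remaining tasks of $T_4\setminus H$. If $S\ge2$, these tasks have total size at least $2t$. Then (i) holds when $t=D/2$, and (ii) holds otherwise.

Given $T_3$, the variable $S$ is a sum of independent variables in $[0,1]$. By admissibility, its mean is at least $2b-Y-1$, where the last term accounts for $f^*$. Since $\xi^v\le1-(1-\xi)v$ on $[0,1]$,
$$\Pr(S<2\mid T_3)\le\xi^{-2}\,\mathbb E[\xi^S\mid T_3]\le\xi^{-2}e^{-(1-\xi)(2b-1-Y)}.$$
Averaging with (5) completes the proof. ∎

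## Appendix C: Construction of the Hard Instances

We use the following form of Label Cover, which follows from the PCP theorem and parallel repetition [16], [17], [10].

**Fact.** For every $\delta>0$, there are finite sets $\mathcal L,\mathcal C$ and two degrees for which the following problem is NP-hard. The input is a biregular bipartite graph on $V\cup\bar V$ with these degrees and a map $\pi_{v\bar v}:\mathcal L\to\mathcal C$ for each edge. Labelings $a:V\to\mathcal L$ and $\bar a:\bar V\to\mathcal C$ satisfy an edge if $\pi_{v\bar v}(a(v))=\bar a(\bar v)$. One must distinguish the YES case, where all edges can be satisfied, from the NO case, where at most a fraction $\delta$ can.

### A. Tasks and Devices

The integers $r\le m$, $Q$, $h$ and $N$ below are constants. Put $n=h|V|$. For each *level* $\ell\in\{0,\dots,m-1\}$, create the *shared tasks*
$$(\ell,q,i,v,a),\qquad q\in[Q^\ell],\quad i\in[h],\quad v\in V,\quad a\in\mathcal L.$$
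Create one device for each combination of the following choices:

- a set $J$ of $r$ levels, a vertex $\bar v\in\bar V$, and a copy index in $[N]$;
- for every level $\ell$, an index $q_\ell\in[Q^\ell]$, a map $\zeta_\ell:\mathcal C\to[h]$, and neighbors $v_{\ell,1},\dots,v_{\ell,h}$ of $\bar v$, with repetition allowed.

For this device, the task $(\ell,q_\ell,i,v_{\ell,i},a)$ has *color* $\pi_{v_{\ell,i}\bar v}(a)$. The task is in the device's *list* if $\ell\in J$ and $\zeta_\ell$ maps its color to $i$. A *bundle* consists of $r$ listed tasks of the same color, one from each level in $J$.

By biregularity, each level-$\ell$ task lies in $sQ^{-\ell}$ lists, where $s=Kr/(mn)$. The integer $s$ is proportional to $N$ and does not depend on the size of the graph. Put
$$d=\lceil s/\lambda\rceil+1,\qquad p=1/d,\qquad\nu=ps.$$
Each device requests uniformly from $d$ tasks, namely its list and enough *private* tasks of its own. The load is at most $-s\ln(1-p)\le s/(d-1)\le\lambda$. We have $pK=mn\nu/r$ and $\nu\le\lambda$. As $N\to\infty$, we have $\nu\to\lambda$ and $p\to0$. The parameter $N$ is chosen last and is sufficiently large.

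Tasks that a device never requests can use Route 4 for free, so we ignore them.

**Lemma 5.** Fix $m,r,Q,X$ and $\eta>0$. There are $h$ and $\delta$ such that the following holds in the NO case. Let $T$ be a set of at most $Xn$ shared tasks, with $\chi_\ell Q^\ell n$ tasks on level $\ell$. For any $J$, the list of a random device with that $J$

(a) contains two tasks of $T$ with the same color and different levels with probability at most $\eta$;

(b) avoids $T$ with probability at least $\exp(-\sum_{\ell\in J}\chi_\ell)-\eta$;

(c) contains no task of $T$ on level $\ell$, and fewer than $t$ on level $\ell'$, with probability at least
$$\frac14\exp\Big(-\frac{\chi_\ell}{1-2\chi_{\ell'}/t}\Big)-\eta,$$
for distinct $\ell,\ell'\in J$ and any positive $t\ge4\chi_{\ell'}$.

*Proof.* Take $h\ge1+2/\eta$. For each *position* $(\ell,i)$, let
$$T_{\ell,i}=\{a:(\ell,q_\ell,i,v_{\ell,i},a)\in T\},\qquad Y_\ell=\frac1h\sum_i|T_{\ell,i}|.$$
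Then $\mathbb EY_\ell=\chi_\ell$ and $\sum_\ell\chi_\ell\le X$. A *collision* occurs if the sets at two different positions contain labels of the same color.

By Markov's inequality, some $T_{\ell,i}$ has more than $\Gamma$ labels with probability at most $hX/\Gamma$. Now fix two positions and the indices $q_\ell$, so that every $v$ has one label set for each of the two positions. Give $v$ a random label from its first set. Give $\bar v$ the color of a random label from the second set of a random neighbor. Use arbitrary labels for empty sets. This labeling satisfies at most a fraction $\delta$ of the edges. So the two positions collide, with both sets of size at most $\Gamma$, with probability at most $\Gamma^2\delta$. Consequently,
$$\Pr(\text{collision})\le hX/\Gamma+(mh\Gamma)^2\delta\le\eta/2$$
for suitable $\Gamma$ and $\delta$. This proves (a).

Condition on all choices except the maps $\zeta_\ell$. Without a collision, each color occurs at only one position. The list then avoids $T$ on level $\ell$ with probability at least
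$$(1-1/h)^{hY_\ell}\ge e^{-Y_\ell h/(h-1)},$$
independently across levels. For all $y\ge0$, we have $e^{-yh/(h-1)}\ge e^{-y}-\eta/2$. Jensen's inequality and the collision bound now give (b).

For (c), the event $\mathcal E=\{Y_{\ell'}\le t/2\}$ has probability at least $1-2\chi_{\ell'}/t\ge1/2$. The number of listed tasks of $T$ on level $\ell'$ has conditional mean $Y_{\ell'}$. On $\mathcal E$, it is thus below $t$ with probability at least $1/2$. Apply Jensen's inequality given $\mathcal E$, using $\mathbb E[Y_\ell\mid\mathcal E]\le\chi_\ell/\Pr(\mathcal E)$, and subtract the same two error terms. ∎

### B. Sizes and Budgets for $\alpha>1$

Give the triples $(\ell,i,a)$ distinct indices $\iota\in\{0,\dots,mh|\mathcal L|-1\}$. A shared task has
$$I_f=MQ^{-\ell}+2^{\iota},\qquad w_f=\alpha.$$
Here $M$ is a multiple of $Q^m2^{mh|\mathcal L|}$, large enough that $I_f\le(1+\eta)MQ^{-\ell}$. The tasks of one list have distinct triples. Reducing modulo $2^{mh|\mathcal L|}$ shows that distinct subsets of a list have distinct total sizes.

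For each bundle $U$ of a device, one of its private tasks is a *selector*, with
$$I_f=\frac{Z-\alpha I(U)}{\alpha-1},\qquad w_f=\alpha-1.$$
Its other private tasks, of which there is at least one, have $I_f=Z$ and $w_f=2$. The integer $Z$ exceeds $2\alpha$ times the total input size of any list, and makes every private input size at least $rM$.

The energy budget allows $\sum I_fw_f\le Z$ over the computed tasks. The cache size is the total output size of the device's $d$ tasks minus $Z$. The common CPU frequency is large enough that $R^k_{f,3}\le(1+\eta)I_f/\tau$ for all tasks. A fixed change of units makes all sizes integral.

**Lemma 6.** Every bundle can be downloaded by Route 3 in a feasible assignment that downloads nothing else. Conversely, suppose that a feasible assignment downloads no private task, and let $S_j$ be its set of listed tasks on Route $j$. Then some bundle $U$ satisfies
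$$I(S_3)+\alpha I(S_4)\ge I(U),$$
and $S_3=U$ if $S_4$ is empty.

*Proof.* Compared with caching all outputs, the device must save $Z$ units of cache. The list alone cannot do so. The energy budget permits at most one selector and no other private task to be computed. So exactly one selector uses Route 2, say that of $U$. It saves $Z-\alpha I(U)$ units of cache and uses the same amount of the energy budget. The two constraints become
$$(\alpha-1)I(S_2)+\alpha I(S_3)+\alpha I(S_4)\ge\alpha I(U),\qquad I(S_2)+I(S_3)\le I(U).$$
They hold for $S_3=U$ and $S_2=S_4=\emptyset$, which proves the first claim.

In general, they imply $I(S_2)\le\alpha I(S_4)$. Substituting this in the first constraint gives the stated inequality. If $S_4$ is empty, then $I(S_3)=I(U)$, so $S_3=U$. ∎

## Appendix D: Proof of Theorem 3

Take $g_k/\tau=1$. Parts 2 and 3 use the sizes and budgets above. Part 1 instead uses $m=r=Q=1$, output size $M$ for all tasks, cache size $(d-1)M$, and zero energy budget.

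*The YES case.* Let $a$ be the labeling of $V$ in a satisfying pair. Select all tasks $(\ell,q,i,v,a(v))$, of which $Q^\ell n$ lie on level $\ell$. The selected tasks in any list form a bundle. Let each device download only this bundle, by Route 4 in part 1 and by Route 3 otherwise. Then
$$B^*\le(1+\eta)^2\,mnM\varphi(\lambda).\tag{6}$$

From now on, fix a policy in the NO case. The *weight* of a task on a route is $p$ times the number of its possible requesters that use this route. A task of weight $u$ costs at least $\varphi(u)I_f$ on Route 3 and at least $\varphi(u)O_f$ on Route 4.

### A. Parts 1 and 2

Take $m=r$ and $Q=1$, so that $pK=\nu n$. Fix small $u_0,\eta>0$, and take $N$ large enough that $p<u_0$. We may assume $B\le r\lambda nM$, since otherwise the bounds below already hold. At most $Xn$ shared tasks then have weight at least $u_0$ on either download route, where $X=r\lambda/\varphi(u_0)$. Use Lemma 5 with this $X$.

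For $L>0$, define
$$\Phi_L(u)=\min_{\chi\ge0}\big(u\chi+Le^{-\chi}\big)=\int_0^L\frac{\min\{t,u\}}t\,dt.$$
We have $\Phi_L\le L$. Since $\varphi(t)=\int_0^\infty\min\{t,u\}e^{-u}du$, we also have $\int_0^\infty\Phi_L(u)e^{-u}du=\operatorname{Ein}(L)$.

Let $\mathcal G$ be a task set containing all shared tasks, and let $u_f$ be the Route 4 weight of $f$. Let $\beta$ be the fraction of devices that use Route 4 for no task of $\mathcal G$. We claim that for $0<L\le\nu$,
$$\sum_{f\in\mathcal G}\varphi(u_f)\ge n\big[\operatorname{Ein}(L)-L(u_0+\eta+\beta)\big].\tag{7}$$
For $u\ge u_0$, the set $T=\{f:u_f\ge u\}$ contains only shared tasks. Put $\chi=|T|/n$. By Lemma 5(b), a fraction at least $e^{-\chi}-\eta-\beta$ of the devices use Route 4 in $\mathcal G\setminus T$. Hence
$$\sum_{f\in\mathcal G}\min\{u_f,u\}\ge n\big[u\chi+L(e^{-\chi}-\eta-\beta)\big]\ge n\big[\Phi_L(u)-L(\eta+\beta)\big].$$
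Integrating against $e^{-u}$ over $u\ge u_0$ gives (7).

For part 1, let $\mathcal G$ contain all tasks and take $L=\nu$. Every device must use Route 4, so $\beta=0$ and
$$B\ge nM\big[\operatorname{Ein}(\nu)-\nu(u_0+\eta)\big].$$

For part 2, let $\mathcal G$ be the set of shared tasks and take $L=(r-1)\nu/\alpha\le\nu$. By Lemma 6, each device counted in $\beta$ downloads a private task or downloads a bundle by Route 3. A private download costs at least $prM$. By Lemma 5(a), all but at most $\eta K$ of the devices with a bundle have $r-1$ tasks of Route 3 weight below $u_0$. Each such task costs at least $(1-u_0)pM$ per device using it.

These private and Route 3 downloads therefore cost at least $(r-1)\nu nM(\beta-\eta-u_0)$. Adding $\alpha M$ times (7) cancels $\beta$ and gives
$$B\ge nM\big[\alpha\operatorname{Ein}(L)-2(r-1)\nu(u_0+\eta)\big].$$
In both parts, divide by (6) and let $u_0,\eta\to0$ and $\nu\to\lambda$.

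### B. Part 3

Fix $m\ge2$ and take $r=2$. For large $\lambda$, set
$$Q=\lceil\ln^2\lambda\rceil,\qquad\eta=\lambda^{-2},\qquad u_0=\ln\lambda,$$
and take $N$ large enough that $\nu\ge\lambda/2$. Asymptotic notation refers to $\lambda\to\infty$ with $m$ and $\alpha$ fixed. We may assume $B\le\kappa mnM\ln\lambda$.

Let $T_j$ be the set of shared tasks with Route $j$ weight at least $u_0$, and let $\chi_\ell^jQ^\ell n$ of them lie on level $\ell$. Then
$$B\ge(1-1/\lambda)\,nM\sum_\ell(\chi_\ell^3+\alpha\chi_\ell^4).\tag{8}$$
In particular, every $\chi^j_\ell$ is $O(\ln\lambda)$. Lemma 5 applies to subsets of $T_3\cup T_4$ with $X=2\kappa mQ^m\ln\lambda$.

Call a device *costly* if it uses a route $j\in\{3,4\}$ for a task outside $T_j$. By concavity of $\varphi$, each costly device accounts for bandwidth at least $pMQ^{-m}\varphi(u_0)/u_0$. Since $pK=mn\nu/2$, the fraction of costly devices is
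$$O(Q^m\ln^2\lambda/\lambda)=\lambda^{-1+o(1)}.$$
The same bound holds among the devices with any fixed $J=\{\ell,\ell'\}$. Let $\ell<\ell'$, and consider such a device that is not costly.

First, Lemma 6 shows that its list meets $T_4$ or contains a bundle inside $T_3$. Lemma 5(a) and (b) give $\exp(-\chi_\ell^4-\chi_{\ell'}^4)\le2\eta+\lambda^{-1+o(1)}$. Hence
$$\chi_\ell^4+\chi_{\ell'}^4\ge(1-o(1))\ln\lambda.\tag{9}$$

Second, suppose that its list avoids $T=T_3\cup T_4$ on level $\ell$. It then downloads only tasks of $T$ on level $\ell'$, each of input size at most $2MQ^{-\ell-1}$. Every bundle has size at least $MQ^{-\ell}$. By Lemma 6, the device needs at least $t=Q/(2\alpha)$ such tasks. So every device in the event of Lemma 5(c) is costly. Since $(\chi^3_{\ell'}+\chi^4_{\ell'})/t=o(1)$, that lemma gives
$$\chi_\ell^3+\chi_\ell^4\ge(1-o(1))\ln\lambda,\qquad0\le\ell\le m-2.\tag{10}$$

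Averaging (9) over all pairs gives $\sum_\ell\chi_\ell^4\ge(1-o(1))\frac m2\ln\lambda$. Together with (10), this yields
$$\sum_\ell(\chi_\ell^3+\alpha\chi_\ell^4)\ge(1-o(1))\Big(m-1+\frac{(\alpha-1)m}2\Big)\ln\lambda=(1-o(1))(\kappa m-1)\ln\lambda.$$
By (6) and (8), the gap is at least $(1-o(1))(\kappa-1/m)\ln\lambda$. Since $m$ is arbitrary, part 3 follows. ∎

## References

[1] Y. Sun, Z. Chen, M. Tao and H. Liu, "Bandwidth gain from mobile edge computing and caching in wireless multicast systems," arXiv:1901.09738, 2019.

[2] Y. Li, Z. Chen and M. Tao, "Mobile communications, computing and caching resources optimization for coded caching with device computing," arXiv:2002.06090, 2020.

[3] K. Poularakis, G. Iosifidis, V. Sourlas and L. Tassiulas, "Exploiting caching and multicast for 5G wireless networks," *IEEE Trans. Wireless Commun.*, 2016.

[4] M. Adamczyk, F. Grandoni, S. Leonardi and M. Włodarczyk, "When the optimum is also blind: a new perspective on universal optimization," *Proc. ICALP*, 2017.

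[5] A. Gupta, E. Lee and J. Li, "A local search-based approach for set covering," arXiv:2211.04444, 2022.

[6] S. Hart and A. Mas-Colell, "Potential, value, and consistency," *Econometrica*, 1989.

[7] R. Carr, L. Fleischer, V. Leung and C. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," *Proc. SODA*, 2000.

[8] C. Chekuri and K. Quanrud, "On approximating (sparse) covering integer programs," arXiv:1807.11538, 2018.

[9] C. Chekuri and A. Ene, "Submodular cost allocation problem and applications," *Proc. ICALP*, 2011.

[10] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[11] U. Feige, L. Lovász and P. Tetali, "Approximating min sum set cover," *Algorithmica*, 2004.

[12] J. Cardinal, S. Fiorini and G. Joret, "Tight results on minimum entropy set cover," *Algorithmica*, 2008.

[13] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

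[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[15] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, 2000.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.
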